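# COLLAPSE OF MAXIMUM LIKELIHOOD UNDER CURVATURE BOUNDS FOR OVERDAMPED DIFFUSIONS IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a continuously observed path of the Smoluchowski equation, the likelihood of the potential is unbounded. It becomes bounded on the class $mI\le\nabla^2V\le MI$, $0<m<M$, and we ask what maximizing it over this class returns. For a smooth confining true potential in dimension $d\ge2$, and any observation time beyond an explicit, almost surely finite stopping time, every maximizing sequence converges on the convex hull of the data, up to additive constants, to a harmonic potential of stiffness $m$. Only its center depends on the data. Polynomial approximation and smoothing of the occupation measure lead to the same limit when they are refined under this constraint. Without the constraint, the stationary diffusion fitted to a smoothed occupation measure stops moving as the smoothing is removed. These results follow from a new approximation property of the occupation measures of smooth uniformly elliptic diffusions. In contrast, for a smooth true potential in the class, the constrained estimator exists and is consistent when $d=1$, and in every dimension for the Langevin equation with positive mass.

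**Key words.** nonparametric drift estimation, maximum likelihood, shape constraint, occupation measure, relaxation, Smoluchowski equation, Langevin equation

**AMS subject classifications.** 62M05, 60J60, 49J45

## 1. Introduction.

Fitting a diffusion to an observed trajectory is a routine task in molecular dynamics and other fields. When the drift is an unknown function, the likelihood has to be regularized before it can be maximized. Pokern, Stuart, and Vanden-Eijnden [21] showed that two common procedures, expansion in a finite basis and fitting to a smoothed histogram, are regularizations of the same singular functional. This paper asks what is left of the data when these regularizations are removed and only a bound on the curvature of the potential is kept.

Consider a path $\{X_t\}_{t\in[0,T]}$ of the Smoluchowski equation in $\mathbb R^d$,

$$dX_t=-\nabla V_0(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t,\tag{1.1}$$

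where $\beta>0$ is known and $V_0$ is to be estimated. The negative log likelihood per unit time of a potential $V$ is

$$\mathcal I_T(V)=\frac{\beta}{4T}\int_0^T\big(|\nabla V(X_t)|^2dt+2\langle\nabla V(X_t),dX_t\rangle\big).\tag{1.2}$$

Let $\mu_T=T^{-1}\int_0^T\delta_{X_t}dt$ be the occupation measure, and let $\|\cdot\|_T$ be the norm of $L^2(\mu_T)$. For $V\in C^2$, Itô's formula gives

$$\mathcal I_T(V)=\mathcal J_T(V)-\frac12\int\Delta V\,d\mu_T,\qquad \mathcal J_T(V)=\frac{\beta}{2T}\big(V(X_T)-V(X_0)\big)+\frac\beta4\|\nabla V\|_T^2.\tag{1.3}$$

This is formula (1.11) of [21], and we use it to define $\mathcal I_T$ for all $V\in C^2$ at once. The Laplacian term is responsible for the singular behavior described in [21]. An obvious remedy, which needs neither a basis nor a bandwidth, is to require that

$$mI\le\nabla^2V\le MI,\qquad 0<m<M<\infty.\tag{1.4}$$

This is the usual class of potentials in the analysis of Langevin sampling. Modulo affine functions it is relatively compact in $C^1_{\rm loc}$, and $\mathcal I_T$ is bounded below on it. One might therefore expect the constrained maximum likelihood estimator (MLE) to be consistent when $V_0$ satisfies (1.4).

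For $d=1$ this is so. For $d\ge2$ we show that, once $T$ exceeds an explicit stopping time, the gradients of every minimizing sequence converge on the convex hull of the path to the gradient of

$$V_T^*(x)=\frac m2|x-c_T|^2,\qquad c_T=\frac1T\int_0^TX_t\,dt+\frac{X_T-X_0}{mT}.\tag{1.5}$$

Thus maximum likelihood returns an Ornstein–Uhlenbeck process whose stiffness is the lower bound chosen by the user, whatever the shape of the confining potential $V_0$.

The mechanism is as follows. The information about $V_0$ that makes the likelihood work is in the Laplacian term of (1.3). For fixed $V$ satisfying (1.4), this term tends to $-\frac\beta2\int\langle\nabla V,\nabla V_0\rangle\rho_0\,dx$ as $T\to\infty$, where $\rho_0\propto e^{-\beta V_0}$ is the invariant density. For fixed $T$, however, we show that $V$ can be perturbed, by an arbitrarily small amount in $C^1$ and without violating (1.4), so that its Hessian is close to $MI$ along nearly all of the path. The Laplacian term then acts as the constant $-dM/2$. What remains is $\mathcal J_T$, which favors the weakest force allowed.

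Such perturbations do not exist merely because $\mu_T$ is singular. Length measure on a segment is singular, yet the integral of the tangential second derivative is fixed by $\nabla V$ at the endpoints. We must show that a diffusion path imposes no such restriction in any direction. This is most delicate in the plane, where the path has full Hausdorff dimension. There we combine a zero–one law, rotation invariance, and the structure theorem of De Philippis and Rindler [10].

Several lines of earlier work are related. In one dimension, nonparametric inference rests on local time [14, 22]. In higher dimensions, convergence rates for posteriors and penalized estimators were obtained in [19, 13], using priors or penalties that impose smoothness. For independent data, convexity of the potential alone suffices for the MLE to exist in every dimension [7], although minimum contrast estimators over very large classes can converge slowly [4]. The failures of drift MLEs found in [11, 20] come from perturbed or multiscale data, whereas our model is correctly specified.

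On the analytic side, relaxation of energies with respect to a singular measure was developed in [5, 6]. First order perturbations of the kind we need are known to exist in directions transverse to the decomposability bundle of a measure [2, 8]; see also [1, 9]. Our duality lemmas adapt ideas from these works. To our knowledge, the absence of any obstruction, at every order, for occupation measures is new, as are the statistical consequences.

The paper is organized as follows.

1. In section 2 we compute the relaxed likelihood and prove (1.5). We then identify the limits of the two regularizations of [21], and extend the relaxation formula to variable diffusion matrices.

2. In section 3 we show that inertia restores consistency in every dimension, and that the collapse returns as the mass tends to zero.

Section 4 lists some open questions. The property of occupation measures on which the collapse rests is proved in the appendix.

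## 2. Constrained inference for time-reversible processes.

**2.1. Smoluchowski equation.** We work in the setting of [21].

ASSUMPTION 1. *The initial point $X_0$ is deterministic. The potential $V_0$ is smooth and polynomially bounded, and $\langle x,\nabla V_0(x)\rangle\ge C_2|x|^2-C_1$ for some $C_1,C_2>0$.*

The process is then ergodic with invariant density $\rho_0$, which is positive and has moments of all orders. Moreover, $|X_T|^2=O(\log T)$ almost surely (a.s.); see [21, section 2.1].

Let $\mathcal S^k$ be the space of symmetric $k$-tensors on $\mathbb R^d$ with its Euclidean inner product, and put $\|\phi\|_{C^j}=\sum_{i\le j}\sup|\nabla^i\phi|$. By a *cutoff* we mean a function $\zeta\in C_c^\infty(\mathbb R^d;[0,1])$ that equals one on the path.

DEFINITION 2.1. *A finite measure $\mu$ on $\mathbb R^d$ is* flexible *if, for all $k\ge1$, $F\in C_c(\mathbb R^d;\mathcal S^k)$, and $\delta>0$, there are $\phi\in C_c^\infty(\mathbb R^d)$ and a continuous $\chi:\mathbb R^d\to[0,1]$ such that*

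$$\|\phi\|_{C^{k-1}}\le\delta,\qquad \sup_{\mathbb R^d}|\nabla^k\phi-\chi F|\le\delta,\qquad\int(1-\chi)\,d\mu\le\delta.\tag{2.1}$$

THEOREM 2.2. *Let $d\ge2$ and let Assumption 1 hold. Then a.s. $\mu_T$ is flexible for every $T>0$.*

*Proof.* This is a special case of Theorem 2.11(i), which is proved in the appendix. □

The other results of this subsection for $d\ge2$ are deduced path by path from Theorem 2.2. We begin with the lower semicontinuous envelope of $\mathcal I_T$. For a closed convex set $K\subset\mathcal S^2$, let $\mathcal V_K$ be the set of $C^1$ functions with locally Lipschitz gradient such that $\nabla^2V\in K$ almost everywhere.

THEOREM 2.3. *Let $d\ge2$ and let Assumption 1 hold. Then a.s., for every $T>0$, every closed convex $K$ with nonempty interior, and every $V\in\mathcal V_K$,*

$$\inf\Big\{\liminf_{n\to\infty}\mathcal I_T(V_n):\ V_n\in\mathcal V_K\cap C^2,\ V_n\to V\text{ in }C^1_{\rm loc}\Big\}=\mathcal J_T(V)-\frac12\sup_{H\in K}\operatorname{tr}H.\tag{2.2}$$

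*Proof.* The inequality $\ge$ follows from (1.3), since $\mathcal J_T$ is continuous in $C^1_{\rm loc}$. For the converse we may assume that $V$ is smooth, because mollification preserves $\mathcal V_K$.

Suppose that $K$ contains the closed ball of radius $r>0$ about $H$. For $\theta\in(0,1)$ set
$$U(x)=(1-\theta)V(x)+\tfrac\theta2\langle x,Hx\rangle.$$
Let $K'$ be the set of centers of closed balls of radius $\theta r$ contained in $K$. This set is convex, and it contains $H$ and every $\nabla^2U(x)$.

Apply (2.1) with $k=2$, $\delta<\theta r$, and $F=\zeta(H-\nabla^2U)$, where $\zeta$ is a cutoff. At every point, $\nabla^2(U+\phi)$ is within $\delta$ of
$$(1-\chi\zeta)\nabla^2U+\chi\zeta H\in K'.$$
Hence $U+\phi\in\mathcal V_K$. In addition,

$$\int|\nabla^2(U+\phi)-H|\,d\mu_T\le\delta\,(1+\sup|F|).\tag{2.3}$$

As $\delta\to0$, we obtain $U+\phi\to U$ in $C^1_{\rm loc}$ and $\mathcal I_T(U+\phi)\to\mathcal J_T(U)-\frac12\operatorname{tr}H$. Now let $\theta\to0$, let $\operatorname{tr}H$ approach its supremum through interior points of $K$, and take a diagonal sequence. □

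If $K$ is the cone of nonnegative matrices, the right-hand side of (2.2) is $-\infty$. Convexity alone therefore leaves the likelihood unbounded in every $C^1$ neighborhood of every convex potential. The functional $\mathcal I_T$ is continuous in $C^2_{\rm loc}$, so its infimum is unchanged if $\mathcal V_K\cap C^2$ is replaced by a fixed countable dense subset. The choice of version of the stochastic integral thus plays no role.

From now on $\mathcal V$ denotes the class $\mathcal V_K$ defined by (1.4), and $\mathcal C_T$ denotes the convex hull of the path. Let $T_0$ be the first time by which the path has spent time at least $1/m$ in each of the $2^d$ open orthants with vertex $X_0$. By ergodicity, $T_0<\infty$ a.s. Our main result is the following.

THEOREM 2.4. *Let $d\ge2$ and let Assumption 1 hold. Then a.s., for every $T\ge T_0$,*

$$\inf_{\mathcal V\cap C^2}\mathcal I_T=\mathcal J_T(V_T^*)-\frac{dM}2,\tag{2.4}$$

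*and the infimum is not attained. Every minimizing sequence $V_n$ satisfies*

$$\sup_{x\in\mathcal C_T}\big|\nabla V_n(x)-m(x-c_T)\big|\to0.\tag{2.5}$$

As $T\to\infty$, the sets $\mathcal C_T$ exhaust $\mathbb R^d$ and $c_T$ tends to the mean of $\rho_0$. The procedure is therefore inconsistent unless $\nabla^2V_0\equiv mI$.

The proof uses a deterministic lemma. Call $V\in C^1(\mathbb R^d)$ *admissible* if, on $\mathcal C_T$, the function $V-\frac m2|x|^2$ is convex and $\nabla V$ is $M$-Lipschitz.

LEMMA 2.5. *Let $T\ge T_0$. Then $\mathcal C_T$ has nonempty interior, and every admissible $V$ satisfies*

$$\mathcal J_T(V)\ge\mathcal J_T(V_T^*)+\frac\beta4\|\nabla V-\nabla V_T^*\|_T^2.\tag{2.6}$$

*If the $V_n$ are admissible and $\|\nabla V_n-\nabla V_T^*\|_T\to0$, then (2.5) holds.*

*Proof.* Let $O_i$ be the orthants, let $\pi_i$ be $\mu_T$ conditioned on $O_i$, and let $x_i\in O_i$ be the mean of $\pi_i$. For each $e\ne0$ there is an $i$ with $\langle e,x_i-X_0\rangle<0$. So $X_0$ is interior to the convex hull of the $x_i$, and hence to $\mathcal C_T$.

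Choose a convex combination $\pi$ of the $\pi_i$ with mean $X_0$. Since $\mu_T(O_i)\ge1/(mT)$, we have $\pi\le mT\mu_T$. The point $c_T$ is the mean of the probability measure $\mu_T+(\delta_{X_T}-\pi)/(mT)$, so $c_T\in\mathcal C_T$.

The function $U=V-V_T^*$ is convex on $\mathcal C_T$. Expanding the square gives
$$\mathcal J_T(V)-\mathcal J_T(V_T^*)=\frac\beta4\|\nabla U\|_T^2+\frac{\beta}{2T}\Lambda(U),$$
where
$$\Lambda(U)=U(X_T)-U(X_0)+mT\int\langle x-c_T,\nabla U(x)\rangle\,d\mu_T.$$
By the definition of $c_T$, $\Lambda$ vanishes on affine functions. To show that $\Lambda(U)\ge0$ we may therefore subtract the tangent plane at $c_T$, and assume that $U\ge U(c_T)=0$ on $\mathcal C_T$. Convexity gives $\langle x-c_T,\nabla U(x)\rangle\ge U(x)\ge0$. Hence
$$\Lambda(U)\ge-U(X_0)+\int U\,d\pi\ge0$$
by Jensen's inequality. This proves (2.6).

For the last assertion, add constants so that $U_n=V_n-V_T^*$ vanishes at $X_0$. The $\nabla U_n$ are equi-Lipschitz on $\mathcal C_T$ and tend to zero in $L^2(\mu_T)$. They therefore tend to zero uniformly on the path, which is the support of $\mu_T$. For $y$ on the path and $x\in\mathcal C_T$, convexity gives $U_n(x)\ge U_n(y)-o(1)$ uniformly. Taking $y=X_0$ shows that $U_n\ge-o(1)$ on $\mathcal C_T$. Taking $x=X_0$ shows that $U_n\le o(1)$ on the path, and hence on $\mathcal C_T$. Thus $U_n\to0$ uniformly on $\mathcal C_T$. Every uniform limit point of $\nabla U_n$ then vanishes on the interior of $\mathcal C_T$, and the Arzelà–Ascoli theorem gives (2.5). □

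*Proof of Theorem 2.4.* By (1.3) and (2.6), every $V\in\mathcal V\cap C^2$ satisfies
$$\mathcal I_T(V)\ge\mathcal J_T(V_T^*)-\frac{dM}2+\frac\beta4\|\nabla V-\nabla V_T^*\|_T^2.$$
Theorem 2.3, applied at $V_T^*$, now gives (2.4), and Lemma 2.5 gives (2.5). A minimizer $V$ would have $\nabla V=\nabla V_T^*$, and thus $\nabla^2V=mI$, on $\mathcal C_T$. Its value would be $\mathcal J_T(V_T^*)-dm/2$, which exceeds (2.4). □

Next we turn to the parametric and nonparametric approaches of [21]. Under the constraint (1.4), both tend to $V_T^*$ as they are refined.

THEOREM 2.6. *Let $d\ge2$ and let Assumption 1 hold. Then a.s., for every $T\ge T_0$, (2.5) holds whenever $V_n$ solves one of the following problems to within an error tending to zero.*

1. *Minimize $\mathcal I_T$ over the polynomials of degree at most $n$ that satisfy (1.4) on $\mathcal C_T$.*
2. *Minimize over $\mathcal V$ the functional obtained from (1.3) by replacing $\mu_T$ throughout with $\rho_n\,dx$. Here the $\rho_n$ are any probability densities converging to $\mu_T$ in the quadratic Wasserstein distance.*

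We isolate the argument, since it is needed again in section 3.

LEMMA 2.7. *Suppose that $T\ge T_0$ and that (2.4) holds. Let $\mathcal I^n$ be functionals on sets $\mathcal W_n$ of admissible functions such that*

(a) *$\limsup_n\inf_{\mathcal W_n}\mathcal I^n\le\mathcal I_T(V)$ for every $V\in\mathcal V\cap C^2$;*

(b) *$\mathcal I^n(V)\ge\mathcal J_T(V)-dM/2-\eta_n(1+\|\nabla V\|_T^2)$ on $\mathcal W_n$, where $0\le\eta_n\to0$.*

*If $V_n\in\mathcal W_n$ and $\mathcal I^n(V_n)\le\inf_{\mathcal W_n}\mathcal I^n+o(1)$, then (2.5) holds.*

*Proof.* By (a) and (2.4), $\mathcal I^n(V_n)\le\mathcal J_T(V_T^*)-dM/2+o(1)$. Combining this with (b) and (2.6) gives
$$\frac\beta4\|\nabla V_n-\nabla V_T^*\|_T^2\le o(1)+\eta_n\big(1+2\|\nabla V_T^*\|_T^2+2\|\nabla V_n-\nabla V_T^*\|_T^2\big).$$
So the left-hand side tends to zero, and Lemma 2.5 applies. □

*Proof of Theorem 2.6.* In the first problem (b) holds with $\eta_n=0$. For (a), replace $V$ by $(1-\theta)V+\theta\frac{m+M}4|x|^2$, which satisfies (1.4) strictly. Approximate this function by polynomials in $C^2$ on a ball containing $\mathcal C_T$, and let $\theta\to0$.

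In the second problem (a) holds because $\Delta V$ is bounded and continuous, while $|\nabla V|^2$ is continuous with at most quadratic growth. Let $w_n$ be the Wasserstein distance. The norms of $\nabla V$ in $L^2(\rho_n)$ and $L^2(\mu_T)$ differ by at most $Mw_n$, so
$$\int|\nabla V|^2\rho_n\,dx\ge\|\nabla V\|_T^2-2Mw_n\|\nabla V\|_T.$$
Together with $\Delta V\le dM$, this gives (b). □

Without a constraint, the nonparametric approach of [21] returns the potential $-\beta^{-1}\log\rho_n$. The fitted model has the correct diffusion coefficient, and its equilibrium law converges to $\mu_T$. Its dynamics nevertheless degenerate, however the smoothing is carried out.

THEOREM 2.8. *Fix a path for which $\mu_T$ is flexible. Let $\rho_n$ be smooth positive probability densities converging weakly to $\mu_T$. Let $\hat X^n$ be a stationary solution of (1.1) with potential $-\beta^{-1}\log\rho_n$. Then, for every $S>0$,*
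$$\mathbb E\sup_{t\le S}|\hat X^n_t-\hat X^n_0|^2\to0.$$

*Proof.* We use the forward–backward decomposition of Lyons and Zheng [15]. Let $u$ be smooth with bounded gradient. Apply Itô's formula to $u(\hat X^n_t)$ and to $u(\hat X^n_{S-t})$, noting that the reversed process has the same law. Call the martingale parts $N$ and $\tilde N$. The drift terms cancel on subtraction, leaving
$$u(\hat X_t^n)-u(\hat X_0^n)=\tfrac12\big(N_t-\tilde N_S+\tilde N_{S-t}\big).$$
Both martingales have second moment $2S\beta^{-1}\int|\nabla u|^2\rho_n\,dx$ at time $S$. By Doob's inequality and weak convergence,
$$\limsup_n\mathbb E\sup_{t\le S}|u(\hat X_t^n)-u(\hat X_0^n)|^2\le CS\beta^{-1}\|\nabla u\|_T^2.$$
Apply (2.1) with $k=1$ and $F=\zeta e_i$, where $\zeta$ is a cutoff, and take $u=x_i-\phi$. Then $|u-x_i|\le\delta$ everywhere and $\|\nabla u\|_T\le\sqrt\delta+\delta$. Let $\delta\to0$ and sum over $i$. □

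Finally, we show that the collapse does not require convexity but does require $d\ge2$. Part (ii) below is a routine use of local time and is included for contrast.

THEOREM 2.9. *Let Assumption 1 hold. The following statements hold a.s.*

(i) *Let $d\ge2$, and let $K$ be compact and convex, with nonempty interior and $0\in K$. Suppose that $\hat V_T$ minimizes $\mathcal I_T$ over $\mathcal V_K\cap C^2$ to within $o(1)$ as $T\to\infty$. Then $\nabla\hat V_T\to0$ locally uniformly.*

(ii) *Let $d=1$ and $V_0\in\mathcal V$. Then (1.3) is defined on all of $\mathcal V$ and attains its minimum there. Any minimizers $\hat V_T$ satisfy $\hat V_T'\to V_0'$ locally uniformly as $T\to\infty$.*

LEMMA 2.10. *Suppose that $\|x\|_T$ stays bounded as $T\to\infty$ and that $\liminf\mu_T(O)>0$ for every open ball $O$. Let $g_T$ be $L$-Lipschitz vector fields with $\|g_T\|_T^2\le o(1)(1+|g_T(0)|)$. Then $g_T\to0$ locally uniformly.*

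*Proof.* Since $|g_T(0)|\le\|g_T\|_T+L\|x\|_T$, we have $\|g_T\|_T\to0$. On a ball $O$ of radius $r$, $\sup_O|g_T|\le\mu_T(O)^{-1/2}\|g_T\|_T+2Lr$. Cover a compact set by finitely many small balls. □

*Proof of Theorem 2.9.* In both cases the gradients have a common Lipschitz constant. The boundary term in (1.3) is therefore $o(1)(1+|\nabla V(0)|)$, uniformly over the class.

For (i), Theorem 2.3 applied at $V=0$ gives $\mathcal J_T(\hat V_T)\le o(1)$. Now use Lemma 2.10 with $g_T=\nabla\hat V_T$.

For (ii), $\mu_T$ has a density $\ell_T$, the normalized local time. If $V_n\to V$ in $C^1_{\rm loc}$ within $\mathcal V$, then $V_n''\to V''$ weakly-$*$ in $L^\infty$, so $\mathcal I_T$ is continuous on $\mathcal V$. It grows quadratically in $|V'(0)|$, and a minimizer exists by the Arzelà–Ascoli theorem.

Put $g=V'-V_0'$. Since $\int(\beta V_0'g-g')\rho_0\,dx=0$,
$$\mathcal I_T(V)-\mathcal I_T(V_0)=\frac\beta4\|g\|_T^2+\frac\beta{2T}\int_{X_0}^{X_T}g\,dx+\frac12\int(\beta V_0'g-g')(\ell_T-\rho_0)\,dx.$$
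By the ergodic theorem for local time [14] and Fubini's theorem, a.s. $\ell_T\to\rho_0$ almost everywhere. The second moments also converge, so $\int(1+x^2)|\ell_T-\rho_0|\,dx\to0$ by Scheffé's lemma. The last two terms above are thus $o(1)(1+|g(0)|)$, uniformly over $\mathcal V$. The left-hand side is nonpositive at $\hat V_T$, so Lemma 2.10 applies. □

**2.2. Variable diffusion matrices.** Flexibility does not depend on the noise being additive or isotropic. Consider

$$dX_t=b_0(X_t)\,dt+a_0(X_t)^{1/2}\,dW_t.\tag{2.7}$$

ASSUMPTION 2. *The initial point is deterministic. The symmetric matrix $a_0$ is smooth, uniformly positive definite, and bounded together with each of its derivatives. The drift $b_0$ is locally Lipschitz, and the solution does not explode.*

As in [21, section 2.2], suppose that $a_0$ is known and that we fit a reversible drift $\frac12\operatorname{div}a_0-\frac12a_0\nabla V$. Up to a positive factor and terms independent of $V$, the negative log likelihood is

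$$\frac{V(X_T)-V(X_0)}T+\int\Big(\tfrac14\langle\nabla V,a_0\nabla V\rangle-\tfrac12\langle\operatorname{div}a_0,\nabla V\rangle-\tfrac12\operatorname{tr}(a_0\nabla^2V)\Big)d\mu_T.\tag{2.8}$$

THEOREM 2.11. *Let $d\ge2$ and let Assumption 2 hold. Then a.s., for every $T>0$,*

(i) *$\mu_T$ is flexible;*

(ii) *the envelope of (2.8) on $\mathcal V$, in the sense of (2.2), is obtained by replacing $\nabla^2V$ with $MI$.*

*Proof.* Part (i) is proved in the appendix. In (ii), the lower bound follows from $\operatorname{tr}(a_0\nabla^2V)\le M\operatorname{tr}a_0$. For the upper bound, use the construction leading to (2.3) with $H=M'I$, and let $M'\uparrow M$. □

## 3. Processes with inertia: The Langevin equation.

We now give the particle a known mass $\varepsilon>0$:

$$\varepsilon\ddot Q_t+\dot Q_t+\nabla V_0(Q_t)=\sqrt{2\beta^{-1}}\,\dot W_t,\qquad Q_0=X_0,\quad\dot Q_0=0.\tag{3.1}$$

Throughout this section $V_0\in\mathcal V\cap C^\infty$. The pair $(Q,\dot Q)$ is then ergodic, with invariant density proportional to $\exp(-\beta V_0(q)-\beta\varepsilon|p|^2/2)$; see [16].

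The process $Y=Q+\varepsilon\dot Q$ satisfies $dY_t=-\nabla V_0(Q_t)dt+\sqrt{2\beta^{-1}}dW_t$. Up to terms independent of $V$, the negative log likelihood per unit time is therefore

$$\mathcal I_T^\varepsilon(V)=\frac\beta{4T}\int_0^T\big(|\nabla V(Q_t)|^2dt+2\langle\nabla V(Q_t),dY_t\rangle\big).\tag{3.2}$$

For $V\in\mathcal V$ the map $t\mapsto\nabla V(Q_t)$ is Lipschitz on $[0,T]$. Hence (3.2) is defined for all $V\in\mathcal V$ at once as a Riemann–Stieltjes integral, which agrees a.s. with the Itô integral for each $V$. In [21] the two likelihoods are regularized in the same way. Under the constraint (1.4) they behave differently.

THEOREM 3.1. *Let $d\ge1$, $\varepsilon>0$, and $V_0\in\mathcal V\cap C^\infty$. Then a.s. $\mathcal I_T^\varepsilon$ attains its minimum on $\mathcal V$ for every $T>0$. Any minimizers $\hat V_T^\varepsilon$ satisfy $\nabla\hat V_T^\varepsilon\to\nabla V_0$ locally uniformly as $T\to\infty$.*

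Consistency rests on a uniform law of large numbers.

LEMMA 3.2. *Let $\mathcal G$ be the set of $M$-Lipschitz vector fields with $|g(0)|\le1$. Put $R_T(g)=T^{-1}\int_0^T\langle g(Q_t),dW_t\rangle$. Then $\sup_{g\in\mathcal G}|R_T(g)|\to0$ a.s.*

*Proof.* For fixed $g$, the process $TR_T(g)$ is a martingale with bracket $O(T)$, so $R_T(g)\to0$ a.s. The set $\mathcal G$ is compact for the norm $\|g\|_*=\sup_q|g(q)|/(1+|q|^2)$. It is therefore enough to bound $R_T(g)$ uniformly over differences $g$ of elements of $\mathcal G$ with $\|g\|_*\le h$, for small $h$.

Let $W^h$ be the piecewise linear interpolation of $W$ on the grid of mesh $h$. Integration by parts gives
$$TR_T(g)=\int_0^T\langle g(Q_t),\dot W_t^h\rangle dt-\int_0^T\Big\langle\frac d{dt}g(Q_t),W_t-W_t^h\Big\rangle dt+\langle g(Q_T),W_T-W_T^h\rangle.$$
Here $|g(Q_t)|\le h(1+|Q_t|^2)$ and $|\frac d{dt}g(Q_t)|\le2M|\dot Q_t|$. The time averages of $|\dot W^h|^2$ and $|W-W^h|^2$ tend to $d/h$ and $dh/6$. Those of $|Q|^4$ and $|\dot Q|^2$ have finite limits. By the Cauchy–Schwarz inequality, each integral is at most $C\sqrt h\,T$ in absolute value for large $T$, with $C$ independent of $g$ and $h$.

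For the boundary term, note that $|Q_T|^2\le|Q_0|^2+2\int_0^T|Q||\dot Q|\,dt=O(T)$. So $g(Q_T)=O(\sqrt T)$ uniformly in $g$, while $W_T-W_T^h=o(\sqrt T)$. We conclude that $\limsup_T\sup_{\mathcal G}|R_T|\le2C\sqrt h$. Let $h\to0$ along a sequence. □

*Proof of Theorem 3.1.* Write
$$\int_0^T\langle\nabla V(Q),dY\rangle=\big[\langle\nabla V(Q),Y\rangle\big]_0^T-\int_0^T\Big\langle\frac d{dt}\nabla V(Q),Y\Big\rangle dt.$$
For fixed $T$ this is $O(1+|\nabla V(0)|)$, whereas the first term of (3.2) grows quadratically in $|\nabla V(0)|$. After adding constants, a minimizing sequence therefore has a subsequence converging in $C^1_{\rm loc}$ to an element of $\mathcal V$. Along it, the functions $\frac d{dt}\nabla V_n(Q_t)$ converge weakly-$*$ in $L^\infty(0,T)$ to the corresponding derivative of the limit. So the limit is a minimizer.

With $g=\nabla\hat V_T^\varepsilon-\nabla V_0$, we have
$$0\ge\mathcal I_T^\varepsilon(\hat V_T^\varepsilon)-\mathcal I_T^\varepsilon(V_0)=\frac\beta{4T}\int_0^T|g(Q_t)|^2dt+\frac{\sqrt{2\beta}}2R_T(g).$$
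Since $g/(1+|g(0)|)\in\mathcal G$, Lemma 3.2 gives $|R_T(g)|\le o(1)(1+|g(0)|)$. Apply Lemma 2.10 to the occupation measure of $Q$. □

The next theorem shows that, for $d\ge2$, the order in which the limits of long time and small mass are taken matters.

THEOREM 3.3. *Let $d\ge2$ and $V_0\in\mathcal V\cap C^\infty$, and drive (1.1) and (3.1) by the same Brownian motion. Fix $T$, and let $\hat V_T^\varepsilon$ be measurably chosen minimizers of (3.2) over $\mathcal V$. Then, as $\varepsilon\to0$,*
$$\mathbf 1_{\{T\ge T_0\}}\sup_{x\in\mathcal C_T}\big|\nabla\hat V_T^\varepsilon(x)-m(x-c_T)\big|\to0\quad\text{in probability},$$
*where $T_0$, $\mathcal C_T$, and $c_T$ are defined from $X$.*

*Proof.* Since $\nabla V_0$ is Lipschitz, the Smoluchowski–Kramers theorem [18, Theorem 10.1] gives $Q\to X$ uniformly on $[0,T]$ a.s. The equation for $Y$ then gives $Y\to X$ uniformly, so $\varepsilon\dot Q\to0$ uniformly. By continuity of the Itô integral, $\mathcal I_T^\varepsilon(V)\to\mathcal I_T(V)$ in probability for each $V\in\mathcal V\cap C^2$.

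Integration by parts in (3.2) yields

$$\begin{aligned}\mathcal I_T^\varepsilon(V)={}&\frac\beta{2T}\big[V(Q)+\varepsilon\langle\nabla V(Q),\dot Q\rangle\big]_0^T+\frac\beta{4T}\int_0^T|\nabla V(Q)|^2dt\\&-\frac{\beta\varepsilon}{2T}\int_0^T\Big\langle\frac d{dt}\nabla V(Q),\dot Q\Big\rangle dt.\end{aligned}\tag{3.3}$$

Taking $V=\frac m2|x|^2$ and comparing with (1.3) shows that $E_\varepsilon:=\beta\varepsilon T^{-1}\int_0^T|\dot Q|^2dt\to d$ in probability.

Fix a countable subset of $\mathcal V\cap C^2$ that is dense in $C^2_{\rm loc}$. Any sequence $\varepsilon\to0$ has a subsequence along which, a.s., $E_\varepsilon\to d$ and $\mathcal I_T^\varepsilon\to\mathcal I_T$ at each point of this subset. Condition (a) of Lemma 2.7 follows, with $\mathcal W_n=\mathcal V$.

The first line of (3.3) differs from $\mathcal J_T(V)$ by $o(1)(1+\|\nabla V\|_T^2)$, uniformly on $\mathcal V$, because $\nabla V$ is $M$-Lipschitz. The second line is at least $-ME_\varepsilon/2$. So (b) holds too. Lemma 2.7 gives a.s. convergence along the subsequence, which proves the theorem. □

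## 4. Conclusions and future work.

Two-sided curvature bounds make the Smoluchowski likelihood bounded, but for $d\ge2$ they do not make its maximization informative about the shape of the potential. The link found in [21] between the parametric and nonparametric approaches persists under refinement, in the sense that both converge to the harmonic potential (1.5). On a class with equicontinuous Hessians, $C^1_{\rm loc}$ convergence implies $C^2_{\rm loc}$ convergence, so $\mathcal I_T$ is continuous and the relaxation disappears.

Several questions remain.

• Our convergence statements are qualitative. They do not say how large the degree, or how small the bandwidth or mass, must be for the collapse to be visible at a given $T$.

• Theorem 3.1 gives no rate. It would be useful to know how the error depends jointly on $T$ and $\varepsilon$.

• We assumed that $K$ has nonempty interior. Structural restrictions, such as a potential that is a sum of functions of few coordinates, violate this assumption and call for a separate analysis.

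## 5. Appendix.

We prove Theorem 2.11(i). The order $k\ge1$ is fixed throughout, and $\|\cdot\|$ denotes the total variation norm of a measure.

### 5.1. Lemmas on duality.

Let $\Sigma$ be the linear space of finite $\mathcal S^k$-valued measures $\sigma$ for which there is a constant $C$ with

$$\Big|\int\langle\nabla^k\phi,d\sigma\rangle\Big|\le C\|\phi\|_{C^{k-1}}\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^d).\tag{5.1}$$

This space is invariant under translations, and under rotations acting on both points and tensors. By Leibniz's rule it is stable under multiplication by $C_c^\infty$ functions.

LEMMA 5.1. *If every $\sigma\in\Sigma$ is singular with respect to the finite measure $\mu$, then (2.1) can be satisfied for all $F$ and $\delta$.*

*Proof.* As $\phi$ and $\chi$ vary, the points
$$\Big(\phi,\nabla\phi,\dots,\nabla^{k-1}\phi,\ \nabla^k\phi-\chi F,\ \int(1-\chi)\,d\mu\Big)$$
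form a convex subset of $\prod_{j=0}^kC_0(\mathbb R^d;\mathcal S^j)\times\mathbb R$. We must show that its closure contains zero. If not, the Hahn–Banach theorem gives finite measures $\tau_0,\dots,\tau_{k-1},\sigma$ and a number $c$ such that, for all $\phi$ and $\chi$,
$$\sum_{j<k}\int\langle\nabla^j\phi,d\tau_j\rangle+\int\langle\nabla^k\phi-\chi F,d\sigma\rangle+c\int(1-\chi)\,d\mu\ge1.$$
The part that is linear in $\phi$ must vanish. Thus $\sigma\in\Sigma$, and so $\sigma\perp\mu$. Choose disjoint compact sets carrying almost all of $\mu$ and of $|\sigma|$, and let $\chi$ be one on the first and zero on the second. The left-hand side can then be made arbitrarily close to zero, a contradiction. □

The next lemma is modeled on the tangent and decomposability bundles of [5, 6, 2].

LEMMA 5.2. *For every finite measure $\mu$ there is a Borel field of linear subspaces $B(x)\subset\mathcal S^k$ with the following properties. For each $\sigma\in\Sigma$, $d\sigma/d\mu\in B$ holds $\mu$-a.e. For each $f\in L^1(\mu;\mathcal S^k)$,*

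$$\inf_{\sigma\in\Sigma}\|f\mu-\sigma\|=\int\operatorname{dist}(f(x),B(x))\,d\mu.\tag{5.2}$$

*Proof.* Let $\bar\Sigma$ be the closure of $\Sigma$ in total variation. Since $C_c^\infty$ is dense in $L^1(|\sigma|)$ for each $\sigma$, the space $\bar\Sigma$ is stable under multiplication by bounded Borel functions. In particular, it contains the $\mu$-absolutely continuous part of each of its elements.

Let $\mathcal M=\{f\in L^1(\mu;\mathcal S^k):f\mu\in\bar\Sigma\}$, a closed subspace. The left-hand side of (5.2) is the $L^1$ distance from $f$ to $\mathcal M$. Take a dense sequence $f_j$ in $\mathcal M$, and let $B(x)$ be the span of the $f_j(x)$. Every element of $\mathcal M$ takes its values in $B$ a.e.

Conversely, let $g\in L^\infty(\mu;\mathcal S^k)$ annihilate $\mathcal M$. Then $\int w\langle g,f_j\rangle\,d\mu=0$ for all bounded Borel $w$, so $g\perp B$ a.e. By the Hahn–Banach theorem, $\mathcal M$ contains every integrable function with values in $B$. Pointwise orthogonal projection now gives (5.2). □

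For a continuous path $X$, a tensor $A\in\mathcal S^k$, and $0\le s\le t\le T$, define
$$\nu_{s,t}=\int_s^t\delta_{X_u}du,\qquad\Phi_A(s,t)=\inf_{\sigma\in\Sigma}\|A\nu_{s,t}-\sigma\|.$$

This is a Borel function of the path on $[s,t]$. Indeed, $\Sigma$ is the union of the weakly-$*$ compact sets on which $\|\sigma\|\le n$ and (5.1) holds with $C=n$. The distance to each of these sets is sequentially weakly-$*$ lower semicontinuous, and $\nu_{s,t}$ depends continuously on the path.

Let $B$ be the field associated with $\mu_T$. Since $\nu_{s,t}\ll\mu_T$, (5.2) gives

$$\Phi_A(s,t)=\int_s^t\operatorname{dist}(A,B(X_u))\,du.\tag{5.3}$$

Thus $\Phi_A$ is additive over adjacent intervals, and $0\le\Phi_A(s,t)\le|A|(t-s)$.

By the two lemmas, it suffices to prove that a.s.

$$B(x)=\{0\}\quad\text{for }\mu_T\text{-a.e. }x.\tag{5.4}$$

We need only consider integer $T$, since $\mu_t\ll\mu_T$ for $t\le T$. Property (5.4) is a Borel event, because it says that $\Phi_A(0,T)=|A|T$ for all $A$ in a basis.

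By Girsanov's theorem and localization, the law of (2.7) on $[0,T]$ is absolutely continuous with respect to that of the diffusion generated by $\frac12\Delta_{\mathfrak g}$. Here $\Delta_{\mathfrak g}$ is the Laplace–Beltrami operator of the metric $\mathfrak g=a_0^{-1}$. We may therefore assume that $X$ is this diffusion. Its diffusion matrix is $a_0$, and its drift is smooth and bounded, with bounded derivatives.

### 5.2. Flexibility in the plane.

We use the following result.

THEOREM 5.3 (De Philippis and Rindler [10, Theorem 1.1]). *Let $\lambda$ be a finite vector-valued measure on $\mathbb R^d$ that satisfies a $k$th order system $\sum_{|\alpha|\le k}L_\alpha\partial^\alpha\lambda=0$ in distributions, with constant matrices $L_\alpha$. Let $|\lambda|^s$ be the part of $|\lambda|$ singular to Lebesgue measure. Then for $|\lambda|^s$-a.e. $x$ there is a unit vector $\xi$ such that*
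$$\sum_{|\alpha|=k}\xi^\alpha L_\alpha\frac{d\lambda}{d|\lambda|}(x)=0.$$

In the first two steps $X$ is a standard planar Brownian motion.

*Step 1: $B$ is deterministic and rotation invariant.* By translation invariance of $\Sigma$, $\Phi_A(s,t)$ depends only on the increments of $X$ on $[s,t]$. For every $n$ it is therefore a sum of $n$ independent, identically distributed variables bounded by $|A|(t-s)/n$. Its variance is at most $|A|^2(t-s)^2/n$, and hence is zero. Its mean is an additive nonnegative function of $t-s$. So a.s.
$$\Phi_A(s,t)=p(A)(t-s),$$
where $p$ is deterministic and $1$-Lipschitz. By rotation invariance of $\Sigma$ and of Brownian motion, $p$ is invariant under the action of rotations on $\mathcal S^k$.

Apply this with rational $s,t$ and a countable dense set of $A$, and differentiate (5.3). We find that a.s., for a.e. $u$, $\operatorname{dist}(A,B(X_u))=p(A)$ for all $A$. Thus $B(x)=B_0$ for $\mu_T$-a.e. $x$, where $B_0=\{p=0\}$ is a deterministic, rotation invariant subspace.

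*Step 2: $B_0=\{0\}$.* Suppose not, and let $A_1,\dots,A_n$ be a basis of $B_0$. No unit vector $\xi$ satisfies $\langle A_i,\xi^{\otimes k}\rangle=0$ for all $i$. Otherwise every unit vector would do so, by rotation invariance, and polarization would give $A_i=0$. Therefore
$$c=\min_{|\xi|=1}\sum_i|\langle A_i,\xi^{\otimes k}\rangle|>0.$$

By (5.2) there are $\sigma_i\in\Sigma$ with $\sum_i\|\sigma_i-A_i\mu_T\|<c$. The densities $f_i=d\sigma_i/d\mu_T$ then satisfy $\sum_i|f_i-A_i|<c$ on a set $E$ with $\mu_T(E)>0$. Consequently,

$$\sum_i|\langle f_i(x),\xi^{\otimes k}\rangle|>0\qquad\text{for all }x\in E\text{ and }|\xi|=1.\tag{5.5}$$

By (5.1) and the Hahn–Banach and Riesz theorems, there are finite $\mathcal S^j$-valued measures $\tau_{ij}$ such that
$$\int\langle\nabla^k\phi,d\sigma_i\rangle+\sum_{j<k}\int\langle\nabla^j\phi,d\tau_{ij}\rangle=0,\qquad i=1,\dots,n,$$
for all test functions $\phi$. These equations form a $k$th order system for $\lambda=((\sigma_i),(\tau_{ij}))$. Up to sign, its principal symbol maps $((s_i),(t_{ij}))$ to $(\langle s_i,\xi^{\otimes k}\rangle)_i$.

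Write $\lambda=h\mu_T+\lambda'$ with $\lambda'\perp\mu_T$. The first $n$ components of $h$ are the $f_i$, so $h\ne0$ on $E$. After removing a $\mu_T$-null set, we may assume that $|\lambda'|(E)=0$ and that $E$ lies in the path. A planar Brownian path has zero area, by Lévy's theorem [17]. On $E$ we thus have $|\lambda|^s=|h|\mu_T$ and $d\lambda/d|\lambda|=h/|h|$. Since $|\lambda|^s(E)>0$, (5.5) contradicts Theorem 5.3.

*Step 3: General $a_0$.* A smooth, uniformly elliptic metric on the plane has global isothermal coordinates. That is, there is a smooth conformal diffeomorphism $\Psi$ from $(\mathbb R^2,\mathfrak g)$ onto the Euclidean plane [3]. Then $\Psi(X)$ is a planar Brownian motion run with a clock whose derivative is positive and continuous. So the image measure $\Psi_\#\mu_T$ is absolutely continuous with respect to the occupation measure of that Brownian motion on $[0,N]$, for some integer $N$. By Steps 1 and 2, it is a.s. singular to every element of $\Sigma$.

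Let $\sigma\in\Sigma$. To show that $\sigma\perp\mu_T$, we may multiply $\sigma$ by a cutoff and assume that it has compact support. Put $\tilde\sigma=\Psi_\#((D\Psi)^{\otimes k}\sigma)$. The chain rule, and (5.1) localized near the support of $\sigma$, give
$$\int\langle\nabla^k\phi,d\tilde\sigma\rangle=\int\langle\nabla^k(\phi\circ\Psi),d\sigma\rangle+O(\|\phi\|_{C^{k-1}})=O(\|\phi\|_{C^{k-1}}).$$
Thus $\tilde\sigma\in\Sigma$, and so $\tilde\sigma\perp\Psi_\#\mu_T$. Since $D\Psi$ is invertible, $\sigma\perp\mu_T$. In view of (5.2), this proves (5.4) for $d=2$. □

### 5.3. Flexibility in higher dimensions.

Let $d\ge3$. We show that there is a constant $c>0$ such that

$$\mathbb E_x\Phi_A(0,t)\ge ct\qquad\text{for all }x\in\mathbb R^d,\ 0<t\le1,\ |A|=1.\tag{5.6}$$

We use the classical bound $p_s(x,y)\le Cs^{-d/2}$, $s\le1$, for the transition density [12]. Constants below do not depend on $x$, $t$, $A$, or $r$.

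Fix $\psi\in C_c^\infty(\mathbb R^d)$ with $\int|\nabla^k\psi|\,dx=1$. Put $g=\langle A,\nabla^k\psi\rangle$ and, for $0<r<1$, $g_r=r^{-d}g(\cdot/r)$. Define
$$Z_r(y)=\int_0^tg_r(X_s-y)\,ds,\qquad\phi_r(z)=r^{k-d}\int\psi\Big(\frac{z-y}r\Big)\operatorname{sgn}Z_r(y)\,dy.$$
Then $\phi_r\in C_c^\infty$, $|\nabla^k\phi_r|\le1$, and $\|\phi_r\|_{C^{k-1}}\le Cr$. Moreover,
$$\int\langle A,\nabla^k\phi_r\rangle\,d\nu_{0,t}=\|Z_r\|_{L^1}\le t.$$
Testing $A\nu_{0,t}-\sigma$ against $\nabla^k\phi_r$ and using (5.1), we get $\Phi_A(0,t)\ge\limsup_{r\to0}\|Z_r\|_{L^1}$. The reverse Fatou lemma gives

$$\mathbb E_x\Phi_A(0,t)\ge\limsup_{r\to0}\mathbb E_x\|Z_r\|_{L^1}.\tag{5.7}$$

We bound the right-hand side using second and third moments. Let $G(z)=\int g(y+z)g(y)\,dy$. Then
$$r^{d-2}\,\mathbb E_x\|Z_r\|_{L^2}^2=2\int_0^t\int_0^{(t-s)/r^2}\mathbb E_x\,G\Big(\frac{X_{s+r^2v}-X_s}r\Big)dv\,ds.$$
Since $G$ is bounded with compact support, the integrand is bounded in absolute value by $C\min(1,v^{-d/2})$. This is integrable because $d\ge3$. Given $X_s$, the argument of $G$ converges in law to a centered Gaussian vector with covariance $va_0(X_s)$. Dominated convergence and Fourier inversion give

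$$\lim_{r\to0}r^{d-2}\,\mathbb E_x\|Z_r\|_{L^2}^2=\frac4{(2\pi)^d}\int_0^t\mathbb E_x\int\frac{|\hat g(\xi)|^2}{\langle\xi,a_0(X_s)\xi\rangle}\,d\xi\,ds\ge c_1t.\tag{5.8}$$

The constant $c_1>0$ is uniform in $A$. Indeed, $|\hat g(\xi)|=|\langle A,\xi^{\otimes k}\rangle||\hat\psi(\xi)|$, so $\int|\hat g|^2|\xi|^{-2}d\xi$ is a positive definite quadratic form in $A$.

For the third moment, the density bound gives
$$\sup_{z,y}\mathbb E_z\int_0^1|g_r(X_s-y)|\,ds\le C\int_0^1\min(r^{-d},s^{-d/2})\,ds\le Cr^{2-d}.$$
Bound $|Z_r(y)|^3$ by six times the integral of the product of three factors $|g_r|$ over ordered times. Applying the Markov property twice and integrating in $y$ yields

$$\mathbb E_x\|Z_r\|_{L^3}^3\le C_3\,t\,r^{2(2-d)}.\tag{5.9}$$

By the Cauchy–Schwarz inequality,
$$\big(\mathbb E_x\|Z_r\|_{L^2}^2\big)^2\le\mathbb E_x\|Z_r\|_{L^1}\cdot\mathbb E_x\|Z_r\|_{L^3}^3.$$
Together with (5.7)–(5.9), this proves (5.6) with $c=c_1^2/C_3$.

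Finally, divide $[s,t]\subset[0,T]$ into $n$ equal intervals $[t_i,t_{i+1}]$ of length at most one, and let $\mathcal F_u$ be the filtration of $X$. By additivity,
$$\Phi_A(s,t)-\sum_i\mathbb E\big[\Phi_A(t_i,t_{i+1})\mid\mathcal F_{t_i}\big]$$
is a sum of martingale differences, with second moment at most $(t-s)^2/n$. By the Markov property and (5.6), the sum of conditional expectations is at least $c(t-s)$. Letting $n\to\infty$ gives $\Phi_A(s,t)\ge c(t-s)$ a.s.

Apply this with rational $s,t$ and a countable dense set of unit tensors, and differentiate (5.3). Then a.s., for a.e. $u$, every unit tensor is at distance at least $c$ from $B(X_u)$. Hence $B(X_u)=\{0\}$. This proves (5.4) for $d\ge3$ and completes the proof of Theorem 2.11(i). □
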